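\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\xx}{\mathtt{x}}
\newcommand{\yy}{\mathtt{y}}
\newcommand{\zz}{\mathfrak{z}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\CS}{\mathcal{E}}
\newcommand{\ths}{\theta^{*}}
\newcommand{\thh}{\widehat{\theta}}
\newcommand{\tht}{\widetilde{\theta}}
\newcommand{\Gb}{\overline{G}}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}

\title{Local Quantile Regression with an Oracle over All Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A local quantile estimator needs a window and, if the errors are not identically distributed, suitable weights inside it. The oracle bound of Spokoiny, Wang and H\"ardle covers the choice of the window for one fixed kernel. It requires regularity conditions and critical values computed from the true error law. We construct an estimator with explicit critical values that competes with all nonnegative weights on the oracle window at once. Only independence of the observations is assumed. For local polynomials of degree $p$ and every weight vector $v$, the $v$-weighted error in the quantile level is at most of order $\sqrt{(p+1)\log n}$ times the Euclidean norm of $v$, plus $\log\log n$ times its total variation. Both factors have optimal order, the first for $p\ge2$. Under density conditions we derive bounds for the likelihood loss. They cover the unknown efficient weights and, for bounded parameter sets, replace the earlier logarithmic risk by any moment.
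\end{abstract}

\section{Introduction}

The regression quantiles of \citet{KB} are most informative when the distribution of the response changes with the regressor. In just this situation the observations are of unequal value. The efficient weight of an observation is the density of its error at the quantile, see \citet{NP}, and this density is unknown. Local polynomial quantile regression, as in \citet{YJ}, weights the observations only by their distance from the point of estimation.

\citet{SWH}, referred to below as SWH, select among $K$ such estimators $\tht_1,\dots,\tht_K$ by likelihood ratio tests, building on \citet{Le} and \citet{SV}. Their main result, Theorem~5.2, compares the selected estimator $\thh$ with an oracle $\tht_{k^*}$ whose Kullback--Leibler modeling bias is at most $\Delta^{\rm KL}$:
\begin{equation}\label{swh}
\E\log\Bigl\{1+\frac{L^r(W^{(k^*)},\tht_{k^*},\thh)}{\mathcal R_r}\Bigr\}
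\le \alpha+\Delta^{\rm KL}+\log\Bigl(1+\frac{z_{k^*}^r}{\mathcal R_r}\Bigr).
\end{equation}
Here $L$ is the local log-likelihood ratio, $\mathcal R_r$ bounds the parametric risk, and the critical value $z_{k^*}$ has a bound linear in $K-k^*$. (We have added the power $r$ of $z_{k^*}$ that the proof gives.) The result needs conditions on the design and on the error densities. The critical values must be computed under the true error law. Above all, the oracle is tied to one kernel, and it can be poor when the errors are heteroscedastic.

Related work treats parts of this problem. \citet{RRC} give pointwise risk bounds for local constant fits with i.i.d.\ errors. \citet{CL} allow heteroscedastic symmetric errors and select the kernel and the contrast from a family of controlled entropy. \citet{GC} prove pointwise bounds for quantile total variation denoising. \citet{NP} attain the efficient weights asymptotically, under regularity conditions. Sign tests yield finite sample confidence sets under arbitrary heteroscedasticity; see \citet{DJ} and \citet{CD}. A separate literature estimates a common mean from observations with unknown variances; see \citet{DLLZ}, \citet{CV} and \citet{HSS}. It relies on Gaussian or symmetric unimodal errors, which a quantile model does not provide. We know of no finite sample bound that holds against all weights.

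This paper gives such a bound. Let $F_i$ be the distribution function of the $i$th observation, $\tau$ the quantile level and $\widehat f$ the fitted local polynomial of degree $p$. With a prescribed probability, simultaneously for all weights $v\ge0$ on the oracle window,
\begin{equation}\label{intro}
\sum_i v_i\,\bigl|F_i\{\widehat f(X_i)\}-\tau\bigr|
\le C\sqrt{(p+1)\log n}\;\|v\|+C\log\log n\;V(v),
\end{equation}
where $V(v)$ is the variation of $v$. The design and the $F_i$ are arbitrary, and the procedure uses no information about the $F_i$. In particular, all weights with $V(v)\le\|v\|$ are matched at a logarithmic price. This class is large. Cut $n$ points into $\sqrt n$ equal blocks: the indicators of all $2^{\sqrt n}$ unions of blocks belong to it. A union bound over the candidate weights would therefore cost a power of $n$. We also prove lower bounds for both factors in \eqref{intro}, and we strengthen \eqref{swh} in its own loss.

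The estimator is a point in an intersection of confidence sets, as in \citet{GN}. The sets come from tests between pairs of candidates. This idea is taken from \citet{Bi}; versions based on signs appear in \citet{BM} and \citet{LHJ}. The new ingredient is the weighting of these tests. Observations that fall between two candidate curves show where the two can be told apart, so each test takes its weights from the spacings of these observations. The tests for spacings of consecutive orders are linked by a quadratic recursion, which produces the factor $\log\log n$.

Section~\ref{Sproc} describes the procedure. Section~\ref{Sex} gives an example in which it nearly attains the efficient rate while the estimators of SWH are inconsistent for every bandwidth. Section~\ref{Sth} states the theorems. Their proofs are in the Appendix.

\section{Adaptive estimation procedure}\label{Sproc}

This section fixes the notation and defines the estimator.

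\subsection{Quantile regression model}

Let $X_1\le\dots\le X_n$ be deterministic, and let $Y_1,\dots,Y_n$ be independent with distribution functions $F_1,\dots,F_n$. Fix $\tau\in(0,1)$, a point $x$ and a degree $p\ge0$. The aim is to fit the $\tau$-quantiles near $x$ by $\Psi_i^\top\theta$, where
\[
\Psi_i=\{1,X_i-x,\dots,(X_i-x)^p/p!\}^\top\in\R^d,\qquad d=p+1 .
\]
The parameter set $\Theta$ is $\R^d$ or a nonempty closed convex polyhedron in $\R^d$. Put
\[
\eta_i(\theta)=\Ind(Y_i\le\Psi_i^\top\theta)-\tau,\qquad
a_i(\theta)=\E\eta_i(\theta)=F_i(\Psi_i^\top\theta)-\tau .
\]
Thus $a_i(\theta)$ is the error of $\theta$ at $X_i$, measured in quantile levels. For $v\in[0,\infty)^n$ let $\|v\|$ be the Euclidean norm, and let
\[
V(v)=\sum_{i=1}^n(v_i-v_{i-1})_+,\qquad v_0=0 .
\]
This is half the total variation of $(0,v_1,\dots,v_n,0)$. For unimodal $v$ it equals $\max_iv_i$.

\subsection{Local polynomial qMLE}

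Let $\rho_\tau(y)=y\{\tau-\Ind(y<0)\}$. For nonnegative weights $W=(w_i)$ define
\[
L(W,\theta)=-\sum_iw_i\rho_\tau(Y_i-\Psi_i^\top\theta),\qquad
\|u\|_W^2=\sum_iw_i^2(\Psi_i^\top u)^2,
\]
and $L(W,\theta,\theta')=L(W,\theta)-L(W,\theta')$. The quasi maximum likelihood estimator $\tht_W$ maximizes $L(W,\cdot)$ over $\Theta$.

As in SWH, weights $W^{(1)},\dots,W^{(K)}$ with values in $[0,1]$ are given, for instance by a kernel and increasing bandwidths. Their supports are intervals of indices $I_1\subseteq\dots\subseteq I_K$ of sizes $n_k\ge\max(d,2)$. We write $\tht_k$ for $\tht_{W^{(k)}}$.

\subsection{Selection of the window and of the fit}

Choose levels $\xx_1\ge\dots\ge\xx_K>0$ and set
\begin{equation}\label{crit}
\yy_k=d+\xx_k,\qquad \zz_k=5d\log(en_k/d)+\xx_k,\qquad
\Lambda_k=2\lceil\log_2\log_2n_k\rceil+2 .
\end{equation}
At step $k$ a candidate $\theta\in\Theta$ has to pass two checks. The first is
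\begin{equation}\label{check1}
L(W^{(k)},\theta',\theta)\le\sqrt{2\yy_k}\,\|\theta'-\theta\|_{W^{(k)}}
\qquad\text{for all }\theta'\in\Theta .
\end{equation}
By concavity of $L$ this is a score test; compare \citet{CD} and \citet{CLo}.

For the second check, take a competitor $\theta'$ and put $D_i=D_i(\theta,\theta')=|\eta_i(\theta')-\eta_i(\theta)|$. Call $i\in I_k$ a \emph{hit} if $D_i=1$, which means that $Y_i$ lies between the two curves. For $m\ge1$ and $i\in I_k$ define
\[
g_i^{(m)}=\frac1{i-j},\qquad\text{where $j$ is the $m$th largest hit smaller than $i$},
\]
and $g_i^{(m)}=0$ if there are fewer than $m$ such hits. Up to a factor, this is a one-sided nearest neighbor estimate, in the sense of \citet{LQ}, of the intensity of the hits. Let $\Sigma_k$ be the set of sign vectors $\{2\Ind(\Psi_i^\top u\ge0)-1\}_{i\in I_k}$ with $u\in\R^d$. The second check is
\begin{equation}\label{check2}
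\Bigl|\sum_{i\in I_k}\sigma_i\,g_i^{(m)}\eta_i(\theta)\Bigr|\le\sqrt{2\zz_k}\,\|g^{(m)}\|
\quad\text{for all }\theta'\in\Theta,\ \sigma\in\Sigma_k,\ 2\le m\le\Lambda_k .
\end{equation}

Let $\CS_k$ be the set of $\theta\in\Theta$ that satisfy \eqref{check1} and \eqref{check2}. The estimator is defined as follows.
\begin{itemize}
\item If $\CS_1$ is empty, put $\widehat k=1$ and $\thh=\tht_1$.
\item Otherwise let $\widehat k$ be the largest $k$ with $\CS_1\cap\dots\cap\CS_k\neq\emptyset$, and let $\thh$ be any measurably chosen point of this intersection.
\end{itemize}
In both cases $\thh$ satisfies \eqref{check1} for all $k\le\widehat k$. Unlike the estimator of SWH, it need not be one of the $\tht_k$. For $\Theta=\R^d$ the checks depend on $\theta$ only through the signs of its residuals, so for fixed $p$ the search runs over $O(n^d)$ sign patterns.

\subsection{Parameter tuning}

No simulation is needed. For a confidence level $1-\alpha$ one may take
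\begin{equation}\label{levels}
\xx_k=2\log(5/\alpha)+4\log(K-k+1).
\end{equation}
Theorem~\ref{Tmom} gives a choice suited to moments of the loss.

\section{An example}\label{Sex}

Let $n=\ell^4$ with an integer $\ell\ge2$, and let $X_i=i/n$, $x=0$, $p=0$, $\tau=1/2$ and $\Theta=\R$. Suppose that $Y_i=\ths+s_i\epsilon_i$ with standard normal $\epsilon_i$. The observations form $\ell$ consecutive groups of size $\ell^3$. The last $\ell$ observations of each group are precise, with $s_i=1$. The others have $s_i=n$. If the variances are known, the maximum likelihood estimator has error of order $n^{-1/4}$.

Every kernel and bandwidth admitted by SWH gives nonincreasing weights $W$. The precise observations then have total weight at most $\ell^{-2}\sum_iw_i\le\|W\|$. Hence $B=\sum_iw_i\Ind(|s_i\epsilon_i|\le t)$ satisfies $\E B\le2t\|W\|$. If the weighted median $\tht_W$ is within $t$ of $\ths$, then $|\sum_iw_i\sign\epsilon_i|\le2B$. By the Paley--Zygmund inequality the left side is at least $\|W\|/2$ with probability at least $3/16$. By Markov's inequality the right side is that large with probability at most $8t$. Therefore
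\[
\P\bigl(|\tht_W-\ths|>1/128\bigr)\ge1/8 .
\]
So the oracle in \eqref{swh} is inconsistent, whatever the kernel and the bandwidth.

Now let $I_K$ contain all observations and use \eqref{levels}. The indicator $v$ of the precise observations has $\sum_iv_i=\ell^2$ and $\|v\|=V(v)=\ell$. With $\Phi$ the normal distribution function, Theorem~\ref{Tmain} below gives
\[
|\Phi(\thh-\ths)-1/2|\le(7\sqrt{\zz_K}+\Lambda_K)/\ell
\]
with probability at least $1-\alpha$. Thus $\thh$ has error $O(n^{-1/4}\sqrt{\log n})$, although it does not know where the precise observations are.

\section{Finite Sample Theory}\label{Sth}

This section states the oracle bound, its consequences for the likelihood loss, and the lower bounds.

\subsection{Modeling Bias}

We measure the modeling bias of $\theta$ on the $k$th window by
\[
\Delta_k(\theta)=\sum_{i\in I_k}a_i(\theta)^2 .
\]
Suppose that $F_i\{f(X_i)\}=\tau$. The bias $\Delta_k^{\rm KL}(\theta)$ of SWH is the sum over $I_k$ of the Kullback--Leibler divergences between the laws of $Y_i-f(X_i)$ and $Y_i-\Psi_i^\top\theta$. Pinsker's inequality for the set $(-\infty,0]$ gives $\Delta_k(\theta)\le\Delta_k^{\rm KL}(\theta)/2$. There is no converse. For uniform errors, $\Delta_k^{\rm KL}(\theta)$ is infinite unless the fit is exact.

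In Theorems~\ref{Tmain}--\ref{Tmom}, $k\le K$ and $\ths\in\Theta$ are arbitrary and deterministic, and
\[
\Delta=\Delta_k(\ths),\qquad \alpha_k=3\sum_{j\le k}\exp\{\Delta_j(\ths)-\xx_j\}.
\]
With the levels \eqref{levels}, the small modeling bias condition $\Delta\le\xx_k/2$ implies $\alpha_k\le3\sum_je^{-\xx_j/2}\le\alpha$. The oracle window is the largest one on which some $\ths$ meets this condition.

\subsection{``Oracle'' Property}

The main result imposes no condition on the design or on the $F_i$.

\begin{theorem}\label{Tmain}
With probability at least $1-\alpha_k$ we have $\widehat k\ge k$, $\thh\in\CS_k$, and
\begin{equation}\label{main}
\sum_iv_i\,|a_i(\thh)|\le\bigl(7\sqrt{\zz_k}+\sqrt\Delta\bigr)\|v\|+\Lambda_kV(v)
\end{equation}
simultaneously for all $v\in[0,\infty)^n$ that vanish outside $I_k$.
\end{theorem}

To read \eqref{main}, take $p=0$ and $\Delta=0$. The $v$-weighted sample quantile is a point where $\sum_iv_i\eta_i(\theta)$ changes sign. This sum has mean $\pm\sum_iv_i|a_i(\theta)|$, and at $\ths$ its standard deviation is $\sqrt{\tau(1-\tau)}\|v\|$. So $\|v\|$ is the noise level faced by an oracle who uses the weights $v$.

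\subsection{Likelihood Loss}

To return to the loss in \eqref{swh}, we use a one-sided growth condition.
\begin{itemize}
\item[(B)] For each $i\in I_k$ there are $\lambda_i\ge0$ and $\delta_i>0$ such that $F_i\{f(X_i)\}=\tau$ and $|F_i\{f(X_i)+t\}-\tau|\ge\lambda_i\min(|t|,\delta_i)$ for all $t$.
\end{itemize}

\begin{theorem}\label{Tlik}
Assume (B). Let $W$ be any deterministic nonnegative weights that vanish outside $I_k$. Let $\fa,\nu,\varrho_W>0$ be such that, for all $u\in\R^d$,
\begin{gather*}
\|u\|_W^2\le\fa^2\sum_iw_i\lambda_i(\Psi_i^\top u)^2,\qquad
V\bigl\{(w_i|\Psi_i^\top u|)_i\bigr\}\le\nu\|u\|_W,\\
\varrho_W|\Psi_i^\top u|\le\delta_i\|u\|_W\quad\text{whenever }w_i>0 .
\end{gather*}
Put $\zeta=7\sqrt{\zz_k}+\sqrt\Delta+\Lambda_k\nu$. If $W=W^{(k)}$, one may instead put $\zeta=\sqrt{2\yy_k}$. For $\xx>0$ let $\mu=\zeta+2(\sqrt d+\sqrt\xx+\sqrt\Delta)$, and suppose that $3\fa^2\mu\le\varrho_W$. Then, with probability at least $1-\alpha_k-2e^{-\xx}$,
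\[
\|\thh-\ths\|_W\le3\fa^2\mu,\qquad L(W,\tht_W,\thh)\le6\fa^2\mu^2 .
\]
\end{theorem}

Consider first $W=W^{(k)}$. Conditions A.3 and A.4 of SWH imply (B) with bounded $\fa$. The requirement $3\fa^2\mu\le\varrho_W$ has the form of the local sample size condition in their Theorem~6.1. With the levels \eqref{levels} and $\xx=\log(2/\alpha)$, the loss on the oracle window is at most
\[
C\{d+\log(K-k+1)+\log(1/\alpha)\}
\]
with probability at least $1-2\alpha$. This grows logarithmically in $K-k$, and the critical values do not involve the error law.

Next take $w_i=\lambda_i$ on $I_k$. Then $\fa=1$, and the theorem gives
\[
(\thh-\ths)^\top\Bigl(\sum_{i\in I_k}\lambda_i^2\Psi_i\Psi_i^\top\Bigr)(\thh-\ths)
\le C(\zz_k+\Delta+\xx+\Lambda_k^2\nu^2).
\]
Under A.4 of SWH we may take for $\lambda_i$ half the error density at zero. The matrix on the left is then a constant multiple of the efficient information matrix of the quantile model. So the efficient rate is attained up to a logarithm whenever $\nu$ is bounded. For fixed $p$ and an equidistant design, this allows the weights to oscillate between two positive values about $\sqrt{n_k}$ times.

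The logarithm in \eqref{swh} can also be removed. We use the following conditions.
\begin{itemize}
\item[(C1)] $c_0\min(|t|,1)\le|F_i\{f(X_i)+t\}-\tau|\le|t|/c_0$ for all $t$ and $i\in I_k$, where $0<c_0\le1$.
\item[(C2)] $\sum_iw_i^{(j+1)}\Psi_i\Psi_i^\top\le\beta\sum_iw_i^{(j)}\Psi_i\Psi_i^\top$ for all $j<K$, where $\beta\ge1$.
\item[(C3)] $|\Psi_i^\top(\theta-\theta')|\le c_1$ for all $\theta,\theta'\in\Theta$ and $i\in I_k$, where $c_1\ge1$.
\end{itemize}
Conditions (C1) and (C2) correspond to A.4 and A.2 of SWH when the densities at zero are bounded below. The number $\beta$ is known to the statistician. Condition (C3) is not assumed by SWH. It takes the place of a moment condition on the errors.

\begin{theorem}\label{Tmom}
Assume (C1)--(C3). Let $r>0$ and $\xx_j=\xx_K+2(1+r\log\beta)(K-j)$ for all $j$. Then, with $C$ depending only on $r,c_0,c_1,\beta$,
\[
\E L^r(W^{(k)},\tht_k,\thh)\le C(\yy_k+\Delta)^r\bigl\{1+e^{(\Delta-\xx_k)/2}\bigr\}.
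\]
\end{theorem}

The right side is at most $C'e^{\Delta}\yy_k^r$. By Jensen's inequality, the left side of \eqref{swh} with $k^*=k$ is therefore at most $\Delta+\log(1+C'\yy_k^r/\mathcal R_r)$. This recovers \eqref{swh}, up to the constant in the critical value and with the smaller bias $\Delta$. The theorem says more: the $r$th moment itself is at most of order $\yy_k^r$ in the whole range $\Delta\le\xx_k$.

\subsection{Lower Bounds}

Let $\tau=1/2$ and $X_1<\dots<X_n$. Consider all sequences $F_1,\dots,F_n$ with positive densities whose medians lie on a polynomial of degree at most $p$. Call a pair $(Z,\Lambda)$ of nonnegative numbers \emph{attainable} if some estimator $(\widehat f_1,\dots,\widehat f_n)$ satisfies
\[
\P\Bigl\{\sum_iv_i|F_i(\widehat f_i)-\tfrac12|\le Z\|v\|+\Lambda V(v)\ \text{ for all }v\ge0\Bigr\}\ge\frac34
\]
for every such sequence. The estimator need not be a polynomial. Theorem~\ref{Tmain} with $K=1$ shows that $Z=C\sqrt{d\log n}$ and $\Lambda=C\log\log n$ form an attainable pair.

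\begin{theorem}\label{Tlow}
There are absolute constants $c>0$ and $n_0$ such that, for $n\ge n_0$, every attainable pair has the following properties.
\begin{enumerate}
\item[(i)] For every $p\ge0$, either $\Lambda\ge c\log\log n$ or $Z\ge\exp(c\sqrt{\log n})$.
\item[(ii)] For $2\le p\le n^{1/3}$, either $Z\ge c\sqrt{p\log n}$ or $\Lambda\ge c\log n$.
\end{enumerate}
\end{theorem}

The factor $\log\log n$ in \eqref{main} is thus necessary, even if the window is known and the other factor may be any power of $\log n$. The factor $\sqrt{d\log n}$ is necessary in the range of (ii). We do not claim that it is necessary for $p\le1$.

\section{Appendix}

We follow the division of SWH into propagation and stability. In Sections~\ref{Sconc}--\ref{Sor} we fix a step $k$, relabel $I_k$ as $\{1,\dots,N\}$, and drop the index $k$ from $\zz_k$, $\Lambda_k$ and $\Sigma_k$. Put $H=d\log(eN/d)$. Since $1\le d\le N$, we have $H\ge d$ and $H\ge\log(eN)$.

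We may assume that $Y_i=F_i^{-1}(U_i)$ with independent uniform variables $U_i$. Write
\[
q_i(\theta)=F_i(\Psi_i^\top\theta),\qquad q_i^*=q_i(\ths),\qquad \xi_i=\Ind(U_i\le q_i^*)-q_i^* .
\]
Then $\eta_i(\theta)=\Ind\{U_i\le q_i(\theta)\}-\tau$ and $\eta_i(\ths)=\xi_i+a_i(\ths)$. Hoeffding's lemma gives $\E e^{y\xi_i}\le e^{y^2/8}$ for all real $y$.

Let $J=\lceil8N/d\rceil\le9N/d$ and $c_i(\theta)=\lfloor Jq_i(\theta)\rfloor/J$. Let $\mathcal C$ be the deterministic set of all vectors $c(\theta)$, $\theta\in\Theta$. Recall that $M\ge d$ closed half-spaces in $\R^d$ produce at most $(eM/d)^d$ membership patterns. The vector $c(\theta)$ is determined by the $NJ$ conditions $q_i(\theta)\ge l/J$, $1\le l\le J$. Each of them describes a closed half-space or the empty set. Hence
\begin{equation}\label{count}
|\Sigma|\le e^H,\qquad |\mathcal C|\le(9eN^2/d^2)^d\le e^{2H+1.2d}\le e^{3.2H}.
\end{equation}

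\subsection{Uniform concentration of the weighted signs}\label{Sconc}

The weights in \eqref{check2} depend on the data. The next lemma shows that this is harmless, uniformly over the competitors.

\begin{lemma}\label{Lconc}
Let $T$ be the maximum of $|\sum_i\sigma_ig_i^{(m)}\xi_i|/\|g^{(m)}\|$ over $\theta'\in\Theta$, $\sigma\in\Sigma$ and $2\le m\le\Lambda$. Here $g^{(m)}$ is formed from $D(\ths,\theta')$, and $0/0=0$. Then $\P(T^2>s)\le e^{5H-s}$ for all real $s$.
\end{lemma}

\begin{proof}
We may assume that $s\ge5H$. Fix $c\in\mathcal C$, $\sigma$, $m$ and $\lambda\in\R$. For a binary sequence $D$ with weights $g_i=g_i^{(m)}(D)$, put
\[
e_i(D)=\exp(\lambda\sigma_ig_i\xi_i-\lambda^2g_i^2/8).
\]
This depends on $D$ only through $D_1,\dots,D_{i-1}$. For deterministic $D$ we have $\E e_i(D)\le1$. Also $e_i(D)\le e^2$, because $y\xi_i-y^2/8\le2\xi_i^2\le2$ for all $y$.

Let $\mathcal D_i=\{0,1\}$ if $c_i<U_i\le c_i+1/J$. Otherwise let $\mathcal D_i$ consist of the single number $|\Ind(U_i\le c_i)-\Ind(U_i\le q_i^*)|$. If $c(\theta')=c$, then $D_i(\ths,\theta')\in\mathcal D_i$ for all $i$. Define $Q_0=1$ and
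\[
Q_i=\sum_{D\in\mathcal D_1\times\dots\times\mathcal D_i}\ \prod_{j\le i}e_j(D)
=\sum_{D\in\mathcal D_1\times\dots\times\mathcal D_{i-1}}|\mathcal D_i|\,e_i(D)\prod_{j<i}e_j(D).
\]
We have $|\mathcal D_i|e_i(D)\le e_i(D)+e^2\Ind(|\mathcal D_i|=2)$. It follows that
\[
\E(Q_i\mid U_1,\dots,U_{i-1})\le(1+e^2/J)Q_{i-1},\qquad \E Q_N\le e^{e^2N/J}\le e^d .
\]

Suppose that $T^2>s$, and take $\theta',\sigma,m$ that attain $T$. Then $1/N\le\|g^{(m)}\|\le\sqrt N$. Choose the integer $l$ for which $b=2^{-l}\|g^{(m)}\|$ lies in $(1/2,1]$. Take $c=c(\theta')$ and $\lambda=\pm4\sqrt s\,2^{-l}$, with the sign of $\sum_i\sigma_ig_i^{(m)}\xi_i$. Keeping only the term $D=D(\ths,\theta')$ in $Q_N$ gives
\[
\log Q_N\ge4sb-2sb^2\ge3s/2 .
\]
There are at most $1.5\log_2N+2\le2N$ values of $l$, and $\Lambda-1\le N$ values of $m$. So there are at most $4N^2\le e^{2H}$ pairs $(m,\lambda)$. By \eqref{count} and Markov's inequality,
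\[
\P(T^2>s)\le e^{3.2H+H+2H+d-3s/2}\le e^{7.2H-3s/2}\le e^{5H-s}.\qedhere
\]
\end{proof}

\subsection{Propagation Property and Stability}

Propagation means that a parameter with small modeling bias is rarely rejected.

\begin{lemma}\label{Lprop}
For every $k$ and $\ths\in\Theta$, $\ \P(\ths\notin\CS_k)\le2\exp\{\Delta_k(\ths)-\xx_k\}$.
\end{lemma}

\begin{proof}
Let $W=W^{(k)}$, and let $\Pi$ be the orthogonal projection onto $\{(w_i\Psi_i^\top u)_i:u\in\R^d\}$. The convex function $t\mapsto\rho_\tau(Y_i-t)$ has right derivative $\Ind(Y_i\le t)-\tau$. Hence
\[
L(W,\ths+u,\ths)\le-\sum_iw_i(\Psi_i^\top u)\,\eta_i(\ths)\le\|u\|_W\bigl(\|\Pi\xi\|+\sqrt\Delta\bigr).
\]
If $\ths$ fails \eqref{check1}, then $(\|\Pi\xi\|+\sqrt\Delta)^2>2\yy_k$, and so $\|\Pi\xi\|^2>\yy_k-\Delta$. With an independent standard normal vector $\gamma$,
\[
\E e^{\|\Pi\xi\|^2}=\E e^{\sqrt2\,\gamma^\top\Pi\xi}\le\E e^{\|\Pi\gamma\|^2/4}\le2^{d/2}\le e^d .
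\]
This failure therefore has probability at most $e^{\Delta-\xx_k}$. If $\ths$ fails \eqref{check2}, then $(T+\sqrt\Delta)^2>2\zz$, and so $T^2>\zz-\Delta$. By Lemma~\ref{Lconc}, this too has probability at most $e^{\Delta-\xx_k}$.
\end{proof}

Stability is a deterministic statement. Few observations can lie between two accepted curves, however they are weighted.

\begin{lemma}\label{Lstab}
If $\theta,\theta'\in\CS_k$, then for all $v\in[0,\infty)^N$,
\[
\sum_iv_iD_i(\theta,\theta')\le\sqrt{32\zz}\,\|v\|+\Lambda V(v).
\]
\end{lemma}

\begin{proof}
Let $i_1<\dots<i_M$ be the hits. For $m\ge1$ put
\[
S_m=\sum_ig_i^{(m)}D_i=\sum_{j=m+1}^M\frac1{i_j-i_{j-m}} .
\]

\emph{Step 1.} We show that
\begin{equation}\label{tele}
\|g^{(m)}\|^2\le S_{m-1}-S_m,\qquad m\ge2 .
\end{equation}
Both sides vanish if $M<m$. Otherwise put $i_{M+1}=\infty$. We have $g_i^{(m)}=0$ for $i\le i_m$. For $m<j\le M+1$ and $i_{j-1}<i\le i_j$, we have $g_i^{(m)}=1/(i-i_{j-m})$. The squares of these weights sum to at most
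\[
\int_{i_{j-1}}^{i_j}\frac{dy}{(y-i_{j-m})^2}=\frac1{i_{j-1}-i_{j-m}}-\frac1{i_j-i_{j-m}} .
\]
Summing over $j$ gives \eqref{tele}.

\emph{Step 2.} Let $\sigma\in\Sigma$ be the sign vector of $u=\theta'-\theta$. Then $\sigma_i\{\eta_i(\theta')-\eta_i(\theta)\}=D_i$. The weights $g^{(m)}$ do not change when $\theta$ and $\theta'$ are exchanged. Applying \eqref{check2} to both candidates gives $S_m\le2\sqrt{2\zz}\,\|g^{(m)}\|$. By \eqref{tele}, the numbers $s_m=S_m/(8\zz)$ satisfy
\begin{equation}\label{rec}
s_m+s_m^2\le s_{m-1},\qquad 2\le m\le\Lambda .
\end{equation}
Write $\Lambda=2l+2$ with $l=\lceil\log_2\log_2N\rceil$. From $s_1\le N$ and $s_m\le\sqrt{s_{m-1}}$ we get $s_{l+1}\le2$. Then \eqref{rec} gives $s_{l+2}\le1$. If $s_\Lambda>0$, then for $l+2<m\le\Lambda$,
\[
\frac1{s_m}-\frac1{s_{m-1}}\ge\frac1{s_m}-\frac1{s_m+s_m^2}=\frac1{1+s_m}\ge\frac12,
\]
and so $1/s_\Lambda\ge1+l/2\ge\Lambda/4$. In every case $\Lambda S_\Lambda\le32\zz$.

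\emph{Step 3.} Put $i_j=0$ for $j\le0$. For $1\le j\le M$ let
\[
B_j=\{i:i_{j-\Lambda}<i\le i_j\},\qquad V_j=\sum_{i\in B_j}(v_i-v_{i-1})_+ .
\]
Each index belongs to at most $\Lambda$ of the sets $B_j$. If $j\le\Lambda$, then $v_{i_j}\le V_j$, because $v_0=0$. If $j>\Lambda$, then
\[
v_{i_j}\le\min_{i\in B_j}v_i+V_j\le|B_j|^{-1/2}\Bigl(\sum_{i\in B_j}v_i^2\Bigr)^{1/2}+V_j .
\]
Since $\sum_{j>\Lambda}|B_j|^{-1}=S_\Lambda$, the Cauchy--Schwarz inequality gives
\[
\sum_jv_{i_j}\le\sqrt{\Lambda S_\Lambda}\,\|v\|+\Lambda V(v).
\]
Step 2 completes the proof.
\end{proof}

\subsection{Proof of the ``oracle'' property}\label{Sor}

To prove Theorem~\ref{Tmain}, it remains to pass from the hits to their probabilities. For $c\in\mathcal C$ let
\[
A_i^c=(q_i^*,c_i]\cup(c_i+1/J,q_i^*],
\]
where $(a,b]$ is empty if $a\ge b$. Let $b_i^c$ be the length of $A_i^c$. If $c(\theta)=c$, then
\begin{equation}\label{brack}
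\Ind(U_i\in A_i^c)\le D_i(\ths,\theta),\qquad |a_i(\theta)|\le b_i^c+1/J+|a_i(\ths)| .
\end{equation}
Let $v^c$ maximize $\sum_iv_ib_i^c-\Lambda V(v)$ over the nonnegative unit vectors. This vector is deterministic. By Hoeffding's inequality and \eqref{count},
\begin{equation}\label{hoef}
\sum_iv_i^cb_i^c\le\sum_iv_i^c\Ind(U_i\in A_i^c)+\sqrt{\zz/2}\qquad\text{for all }c\in\mathcal C,
\end{equation}
except with probability at most $e^{3.2H-\zz}\le e^{-\xx_k}$.

By Lemma~\ref{Lprop}, with probability at least $1-\alpha_k$ we have both \eqref{hoef} and $\ths\in\CS_1\cap\dots\cap\CS_k$. On this event $\widehat k\ge k$ and $\thh\in\CS_k$. Take $c=c(\thh)$. For every nonnegative unit vector $v$, the choice of $v^c$, \eqref{hoef}, \eqref{brack} and Lemma~\ref{Lstab} give
\[
\sum_iv_ib_i^c-\Lambda V(v)
\le\sum_iv_i^cD_i(\ths,\thh)-\Lambda V(v^c)+\sqrt{\zz/2}
\le\sqrt{32\zz}+\sqrt{\zz/2}.
\]
Moreover, $\sum_iv_i/J\le\sqrt N/J\le\sqrt\zz/8$ and $\sum_iv_i|a_i(\ths)|\le\sqrt\Delta$. Since $\sqrt{32}+\sqrt{1/2}+1/8<7$, the second inequality in \eqref{brack} yields \eqref{main} for unit vectors. The general case follows by homogeneity. \qed

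\subsection{Proofs for the likelihood loss}

We return to the original indices. For nonnegative weights $W$ that vanish outside $I_k$, put $G(u)=L(W,\ths,\ths+u)$. This random variable is bounded for each $u$, and its mean is
\begin{equation}\label{mean}
\Gb(u)=\sum_iw_i\int_0^{\Psi_i^\top u}\{F_i(\Psi_i^\top\ths+s)-\tau\}\,ds .
\end{equation}
Both $G$ and $\Gb$ are convex and vanish at zero.

We use the functional Hoeffding inequality \citep[Theorem~3.26]{Wa}. Let $S=\sup_u\sum_i\varphi_{i,u}(Y_i)$, where the $Y_i$ are independent and $\varphi_{i,u}$ takes values in an interval of length $l_{i,u}$. If $\sum_il_{i,u}^2\le\varrho^2$ for all $u$, then $\P(S>\E S+2\varrho\sqrt\xx)\le e^{-\xx}$.

\begin{lemma}\label{Lloc}
Let $|\cdot|$ be a seminorm with $\|u\|_W\le|u|$ for all $u$. Let $A,\xx>0$ and $\zeta\ge0$, and put $\mu=\zeta+2(\sqrt d+\sqrt\xx+\sqrt\Delta)$ and $\varrho=3A\mu$. Suppose that
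\begin{equation}\label{curv}
\Gb(u)\ge|u|^2/(2A)-2\sqrt\Delta\,|u|
\end{equation}
on the set $\mathcal U=\{u\in\Theta-\ths:|u|\le\varrho\}$. Then, with probability at least $1-2e^{-\xx}$, every $u\in\Theta-\ths$ with $\min\{G(u),\Gb(u)\}\le\zeta|u|$ satisfies
\[
|u|\le3A\mu,\qquad L(W,\tht_W,\ths+u)\le6A\mu^2 .
\]
\end{lemma}

\begin{proof}
The $i$th summand of $G(u)$ is a $1$-Lipschitz function of $w_i\Psi_i^\top u$ that vanishes at zero. Let $\epsilon_i$ be independent random signs. Symmetrization and contraction \citep{LT} give
\[
\E\sup_{\mathcal U}\pm(G-\Gb)\le2\,\E\sup_{u\in\mathcal U}\sum_i\epsilon_iw_i\Psi_i^\top u\le2\varrho\sqrt d .
\]
As a function of $Y_i$, the same summand ranges over an interval of length $w_i|\Psi_i^\top u|$. So, with probability at least $1-2e^{-\xx}$, we have $|G-\Gb|\le\kappa\varrho$ on $\mathcal U$, where $\kappa=2\sqrt d+2\sqrt\xx$. We work on this event.

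Suppose that $\min\{G(u),\Gb(u)\}\le\zeta|u|$ and $|u|>\varrho$. By convexity the first inequality also holds at $u'=\varrho u/|u|\in\mathcal U$. Hence $\Gb(u')\le(\zeta+\kappa)\varrho=(\mu-2\sqrt\Delta)\varrho$. But \eqref{curv} gives $\Gb(u')\ge(3\mu/2-2\sqrt\Delta)\varrho$, a contradiction. Thus $|u|\le\varrho$, and $G(u)\le(\zeta+\kappa)\varrho$.

The point $\widetilde u=\tht_W-\ths$ has $G(\widetilde u)\le0$, so it also lies in $\mathcal U$. By \eqref{curv}, $G(\widetilde u)\ge-(2\sqrt\Delta+\kappa)\varrho$. Therefore $L(W,\tht_W,\ths+u)=G(u)-G(\widetilde u)\le2\mu\varrho$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Tlik}]
We first show that (B) implies
\begin{equation}\label{shift}
\sign(s)\{F_i(\Psi_i^\top\ths+s)-\tau\}\ge\lambda_i\min(|s|,\delta_i)-2|a_i(\ths)| .
\end{equation}
Put $\phi(t)=F_i\{f(X_i)+t\}-\tau$, $\psi(t)=\lambda_i\min(|t|,\delta_i)$ and $b=\Psi_i^\top\ths-f(X_i)$. Then $|a_i(\ths)|=|\phi(b)|\ge\psi(b)$. Let $s>0$. If $b+s\ge0$, then $\phi(b+s)\ge\psi(b+s)\ge\psi(s)-\psi(b)$. If $b+s<0$, then $\phi(b+s)\ge-|\phi(b)|$ and $\psi(s)\le\psi(b)$. Both cases give \eqref{shift}, and the case $s<0$ is symmetric.

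If $\|u\|_W\le3\fa^2\mu\le\varrho_W$, then $|\Psi_i^\top u|\le\delta_i$ whenever $w_i>0$. By \eqref{mean} and \eqref{shift},
\[
\Gb(u)\ge\frac12\sum_iw_i\lambda_i(\Psi_i^\top u)^2-2\sqrt\Delta\,\|u\|_W .
\]
So \eqref{curv} holds with $|\cdot|=\|\cdot\|_W$ and $A=\fa^2$.

Let $\widehat u=\thh-\ths$, and consider the event of Theorem~\ref{Tmain}. The monotonicity of $F_i$ in \eqref{mean}, followed by \eqref{main} with $v_i=w_i|\Psi_i^\top\widehat u|$, gives
\[
\Gb(\widehat u)\le\sum_iw_i|\Psi_i^\top\widehat u|\,|a_i(\thh)|
\le\bigl(7\sqrt{\zz_k}+\sqrt\Delta+\Lambda_k\nu\bigr)\|\widehat u\|_W .
\]
If $W=W^{(k)}$, then \eqref{check1} with $\theta'=\ths$ also gives $G(\widehat u)\le\sqrt{2\yy_k}\,\|\widehat u\|_W$. For either choice of $\zeta$, Lemma~\ref{Lloc} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Tmom}]
For $j\le k$ let $\Gb_j$ be the function \eqref{mean} for $W^{(j)}$, and put
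\[
|u|_j^2=\sum_iw_i^{(j)}(\Psi_i^\top u)^2\ge\|u\|_{W^{(j)}}^2 .
\]
Condition (C1) implies (B) with $\lambda_i=c_0$ and $\delta_i=1$. For $|s|\le c_1$ we have $\min(|s|,1)\ge|s|/c_1$. By \eqref{shift} and (C3), the pair $\Gb_j$, $|\cdot|_j$ therefore satisfies \eqref{curv} on all of $\Theta-\ths$, with $A=c_1/c_0$.

In the notation of the previous proof, (C1) and $|\phi|\le1$ give
\[
|\phi(b+s)|\le\{|s|+\min(|b|,1)\}/c_0\le\{|s|+|a_i(\ths)|\}/c_0^2 .
\]
Hence
\begin{equation}\label{upper}
\Gb_k(u)\le c_0^{-2}\bigl(|u|_k+\sqrt\Delta\bigr)|u|_k .
\end{equation}

Let $T_j$ be the supremum of $L(W^{(k)},\tht_k,\theta)$ over all $\theta\in\Theta$ that satisfy \eqref{check1} at step $j$. Apply Lemma~\ref{Lloc} to $W^{(j)}$ with $\zeta=\sqrt{2\yy_j}$. With probability at least $1-2e^{-\xx}$, all these $\theta=\ths+u$ have $|u|_j^2\le C(\yy_j+\Delta+\xx)$. By (C2) and \eqref{upper} they then satisfy $\Gb_k(u)\le\zeta'|u|_k$, where
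\[
\zeta'=C\beta^{(k-j)/2}(\yy_j+\Delta+\xx)^{1/2}.
\]
Apply Lemma~\ref{Lloc} again, now to $W^{(k)}$ and $\zeta'$. We obtain
\[
\P\bigl\{T_j>C\beta^{k-j}(\yy_j+\Delta+\xx)\bigr\}\le4e^{-\xx},\qquad \xx>0 .
\]
Integration gives $(\E T_j^{2r})^{1/2}\le C\beta^{r(k-j)}(\yy_j+\Delta)^r$.

On $\{\widehat k\ge k\}$ the loss is at most $T_k$. On $\{\widehat k=j\}$ with $j<k$ it is at most $T_j$, and $\ths\notin\CS_l$ for some $l\le j+1$. By Lemma~\ref{Lprop},
\[
\P(\widehat k=j)^{1/2}\le Ce^{(\Delta-\xx_j)/2}=Ce^{(\Delta-\xx_k)/2}e^{-(k-j)}\beta^{-r(k-j)} .
\]
The Cauchy--Schwarz inequality now bounds the risk by
\[
C(\yy_k+\Delta)^r+Ce^{(\Delta-\xx_k)/2}\sum_{j<k}e^{-(k-j)}(\yy_j+\Delta)^r .
\]
The claim follows from $\yy_j+\Delta\le C(1+k-j)(\yy_k+\Delta)$.
\end{proof}

\subsection{Proof of the lower bounds}

We prove Theorem~\ref{Tlow}. Our constructions use densities that vanish on intervals, with $F_i\{f(X_i)\}=1/2$ for a polynomial $f$ of degree at most $p$. To make a density positive, mix $F_i$ with the normal law $N\{f(X_i),1\}$, giving the latter weight $n^{-2}$. This changes each $F_i$ by at most $n^{-2}$, and the joint law by at most $1/n$ in total variation. An estimator that attains $(Z,\Lambda)$ therefore attains $(Z',\Lambda)$ for our laws with probability at least $0.7$, where $Z'=Z+1$. Throughout, $n$ is large.

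\medskip
\emph{Part (i).} Write $(\pi_-,\pi_0,\pi_+)$ for the mixture, with these weights, of the uniform laws on $[-2,-1]$, $[0,1]$ and $[2,3]$. A \emph{passive} observation has law $(\frac12,0,\frac12)$. An \emph{active} observation has law $F^0=(\frac12,\frac12,0)$ under hypothesis $0$, and law $F^1=(0,\frac12,\frac12)$ under hypothesis $1$. Under hypothesis $h\in\{0,1\}$, all distribution functions equal $1/2$ at the point $h$. We have $F^1(t)=0$ for $t\le0$, $F^0(t)=1$ for $t\ge1$, and $F^0-F^1=1/2$ in between. Thus
\begin{equation}\label{sep}
|F^0(t)-\tfrac12|+|F^1(t)-\tfrac12|\ge\tfrac12\qquad\text{for all }t .
\end{equation}

Let $m=\lfloor\frac12\log_3\log n\rfloor$. Form $B=\lfloor n/m\rfloor$ blocks of $m$ consecutive indices, and let the remaining observations be passive. Put $b_j=B^{3^{-j}}$. Then $b_j=b_{j+1}^3$, $\ 6^m\le\log n$, and $\log b_m\ge\frac12\sqrt{\log n}$.

In each block draw the active set $S$ independently. A given nonempty set $S$ has probability $\omega_{|S|}=b_{|S|}/B$. The empty set has the remaining probability $\omega_0\ge1-2^mB^{-2/3}\ge1/2$. Let $\P_0$ and $\P_1$ be the resulting laws of the data under the two hypotheses.

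The labels in $\{-,0,+\}$ of the intervals that contain the observations are sufficient for $\{\P_0,\P_1\}$. Consider a label sequence in one block, and let $O$ be its set of zeros. Under $\P_0$ its probability is $2^{-m}\sum_S\omega_{|S|}$. The sum runs over all $S\supseteq O$ such that $S\setminus O$ carries only the label $-$. Under $\P_1$ the same holds with the label $+$. Both probabilities are at least $2^{-m}\omega_{|O|}$. They agree if $|O|=m$, and otherwise they differ by at most $\omega_{|O|+1}$. Bounding the Kullback--Leibler divergence of each block by its $\chi^2$ divergence, we obtain
\[
\mathcal K(\P_0,\P_1)\le B\,6^m\max_{0\le j<m}\frac{\omega_{j+1}^2}{\omega_j}
\le2\cdot6^m\max_{0\le j<m}\frac{b_{j+1}^2}{b_j}=\frac{2\cdot6^m}{b_m}\to0 .
\]

Let $M$ be the number of blocks in which all labels are $0$, and let $v$ be the indicator of their union. The variable $M$ is binomial with mean $2^{-m}b_m$. So $M\ge\exp(\frac13\sqrt{\log n})$ with probability tending to one. The events
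\[
\Omega_h=\Bigl\{\sum_iv_i|F^h(\widehat f_i)-\tfrac12|\le Z'\sqrt{Mm}+\Lambda M\Bigr\},\qquad h=0,1,
\]
depend only on the data. Almost surely, all observations in the support of $v$ are active. Also $\|v\|=\sqrt{Mm}$ and $V(v)\le M$. Hence $\P_h(\Omega_h)\ge0.7$. By Pinsker's inequality, some outcome lies in $\Omega_0\cap\Omega_1$ and has $M\ge\exp(\frac13\sqrt{\log n})$. For this outcome \eqref{sep} gives
\[
Mm/2\le2Z'\sqrt{Mm}+2\Lambda M .
\]
So $\Lambda\ge m/8$ or $Z'\ge\sqrt{Mm}/8$, which proves (i).

\medskip
\emph{Part (ii).} Now put $s=\lfloor p/2\rfloor$, $m=\lfloor\frac12\log n\rfloor$ and $B=\lfloor n/(sm)\rfloor$. Form $s$ disjoint groups, each with $B$ blocks of $m$ consecutive indices. Let $S$ range over the unions of one block from each group. Such a set has at most $s$ runs. Placing a root at each end of each run and rescaling, we find a polynomial $f_S$ of degree at most $2s\le p$ with $f_S(X_i)\ge1$ on $S$ and $f_S(X_i)\le-1$ off $S$. Let $R=\max_{S,i}|f_S(X_i)|$.

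Use mixtures of the uniform laws on $[-R-1,-R]$, $[0,1]$ and $[R,R+1]$, and put $F^0=(\frac12,\frac14,\frac14)$ and $F^1=(\frac14,\frac14,\frac12)$. Then $F^0=1/2$ on $[-R,0]$ and $F^1=1/2$ on $[1,R]$. We have $F^1\le1/4$ to the left of $0$, $F^0\ge3/4$ to the right of $1$, and $F^0-F^1=1/4$ in between. So \eqref{sep} holds with $1/4$ on the right.

Under $\P_0$ let all observations have law $F^0$, so that the zero polynomial is a median function. Under $\P_S$ let them have law $F^1$ on $S$ and law $F^0$ off $S$, so that $f_S$ is a median function. Let $\overline\P$ be the average of the $\P_S$. Since $\int(dF^1/dF^0)^2dF^0=11/8$,
\[
1+\chi^2(\overline\P,\P_0)=\Bigl\{1+\frac{(11/8)^m-1}B\Bigr\}^s
\le\exp\bigl(n^{-1/6}\log n\bigr)\to1 .
\]
Here we used $(11/8)^m\le n^{1/6}$ and $s/B\le n^{-1/3}\log n$.

Put $z=Z'\sqrt{sm}+\Lambda s$. Let $\Omega_0$ be the event that $\sum_{i\in S}|F^0(\widehat f_i)-\frac12|\le z$ for every $S$. Let $\Omega_1$ be the event that $\sum_{i\in S}|F^1(\widehat f_i)-\frac12|\le z$ for some $S$. Then $\P_0(\Omega_0)\ge0.7$ and $\overline\P(\Omega_1)\ge0.7$, so the two events intersect. On the intersection, $sm/4\le2z$. Hence $Z'\ge\sqrt{sm}/16$ or $\Lambda\ge m/16$, which proves (ii). \qed

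\end{document}
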